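# Trellis complexity of efficient transductive prediction sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint prediction set for $n$ labels usually has exponentially many elements, so it can only be used through a compact description. Bonferroni sets are products, but they are inefficient. Likelihood threshold sets attain the optimal size, whose logarithm consists of an entropy term and a dispersion term. We ask how complex a set must be to attain both terms. Complexity is measured by trellis width, which equals one for products. For $M$ labels whose conditional probability vector has a bounded density, both terms are attainable if and only if the width grows faster than $n^{3/4-1/(4(M-1))}$. Below this threshold, and down to logarithmic width, we determine the excess efficiency rate up to constant factors. The converse covers every predictor and every ordering of the batch. The matching algorithm rounds log-probabilities by simultaneous Diophantine approximation and sorts the batch. Without reordering, the exponent is $3/4$ even for two labels. Under symmetric label noise, the threshold is $\sqrt n$ for every $M$.

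## 1 Introduction

A user of a joint prediction set needs to compute with it. An inspector may want the largest number of defective items compatible with the set, or the worst total cost of releasing a batch. Listing the candidate label vectors is infeasible beyond small batches.

Behboodi, Correia, Massoli and Louizos [1] determined how small such a set can be. They showed that the optimal size is governed by the conditional entropy and the dispersion, and that thresholding the likelihood attains it. Their algorithm enumerates the threshold set by a pruned search. The Bonferroni baseline [2] is far less efficient, but it needs only one list of labels per test point.

We study the range between these two descriptions. A *trellis* is a layered graph whose paths are the elements of the set. A product needs one state per layer, while enumeration keeps a state for every prefix. With $w$ states per layer, one can count the set or maximize an additive cost over it in time proportional to $nw$.

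We make three contributions. We find the **exact width threshold** for the two-term bound of [1]. It depends on the number of labels: $n^{1/2}$ for two, $n^{5/8}$ for three, and approaching $n^{3/4}$ for many. We determine the **efficiency-complexity trade-off** below the threshold, including its logarithmic factor. Finally, we give a **sorted lattice predictor** that attains these bounds, and we prove that reordering the batch is necessary.

## 2 Transductive Predictors of Bounded Width

**Notation.** The test pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. with law $P$, and the label set $\mathcal Y$ has $M\ge2$ elements. Logarithms are natural. Put
$$\ell(x,y)=-\log P(y|x),\qquad H=\mathbb E\,\ell(X,Y),\qquad \sigma^2=\operatorname{Var}\ell(X,Y),$$
and assume $\sigma>0$. Fix $\alpha\in(0,1)$, let $z_\alpha$ be the standard normal $(1-\alpha)$-quantile, and set
$$\tau_n=nH+\sqrt n\,\sigma z_\alpha .$$
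Positive constants $c,C$ may depend on $P$ and $\alpha$ and may change between occurrences.

**Efficiency without constraints.** A predictor returns a set $\Gamma\subseteq\mathcal Y^n$ with $\mathbb P(Y_1^n\in\Gamma)\ge1-\alpha$. It may use the test covariates, the law $P$, and auxiliary data independent of the batch, such as a calibration sample. By [1, Section 3], the least possible value of $\log\mathbb E|\Gamma|$ is $\tau_n+o(\sqrt n)$.

**From products to trellises.** Fix an ordering of the test points. The *continuation set* of a prefix $u\in\mathcal Y^t$ is $\{v:uv\in\Gamma\}$. Prefixes with the same continuation set can share a state.

**Definition 2.1.** The *width* of $\Gamma$ in a given ordering is the maximum over $t$ of the number of distinct nonempty continuation sets at depth $t$. The *efficiency rate at width $w$* is
$$\gamma_n(w)=\inf\ \frac1n\log\mathbb E|\Gamma|,$$
over predictors whose output always has width at most $w$ in some ordering. The ordering may depend on everything the predictor sees. If the arrival order $1,\dots,n$ is imposed, we write $\gamma_n^{\rm arr}(w)$.

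**Research Questions and Road Map.** *Which widths give $n\gamma_n(w)=\tau_n+o(\sqrt n)$, and how much efficiency is lost below them?* Section 3 answers both questions, and Section 4 describes the predictor. The converses are proved in Appendix A and the achievability bounds in Appendix B.

## 3 Fundamental Bounds on Efficiency-Complexity Trade-off

We consider two models, each with a dimension $d$.

- **(S) Smooth model.** The random vector $P(\cdot|X)$ has a bounded Lebesgue density on the simplex. An example is a softmax of nondegenerate Gaussian logits. Here $d=M-1$.
- **(N) Symmetric label noise**, the benchmark of [1]. Each $P(\cdot|x)$ gives mass $1-\varepsilon$ to one label and $\varepsilon/(M-1)$ to every other, where $0<\varepsilon<1-1/M$. Here $d=1$.

In both models, put
$$\nu=\nu_d=\frac34-\frac1{4d}.$$

**Phase transition for the dispersion term.**

**Theorem 3.1 (Width threshold).** *In models (S) and (N),*
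$$\boxed{\,n\gamma_n(w_n)=nH+\sqrt n\,\sigma z_\alpha+o(\sqrt n)\quad\Longleftrightarrow\quad w_n/n^{\nu}\to\infty.\,}$$
*More precisely, for every $K$ there is $\zeta>0$ such that $n\gamma_n(w)\ge\tau_n+\zeta\sqrt n$ for all large $n$ and all $w\le Kn^\nu$.*

**Efficiency rate below the threshold.**

**Theorem 3.2 (Efficiency-complexity trade-off).** *In models (S) and (N), there are $c,C>0$ such that for all large $n$ and all $\log n\le w\le cn^\nu$,*
$$c\left(\frac{\log(n^\nu/w)}{w}\right)^{1/(2\nu)}\le\ \gamma_n(w)-H\ \le\ C\left(\frac{\log(n^\nu/w)}{w}\right)^{1/(2\nu)} .$$

| Model | Threshold exponent $\nu$ | Trade-off exponent $1/(2\nu)$ |
|---|---|---|
| (N), any $M$ | $1/2$ | $1$ |
| (S), $M=2$ | $1/2$ | $1$ |
| (S), $M=3$ | $5/8$ | $4/5$ |
| (S), $M=10$ | $13/18$ | $9/13$ |

**Arbitrary distributions and the role of the ordering.**

**Theorem 3.3.**

1. *For every $P$, if $w_n/n^{3/4}\to\infty$, then $n\gamma^{\rm arr}_n(w_n)=\tau_n+o(\sqrt n)$.*
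2. *In model (S), for every $M\ge2$ and $s<3/4$, there is $\zeta>0$ such that $n\gamma_n^{\rm arr}(w)\ge\tau_n+\zeta\sqrt n$ for all large $n$ and all $w\le n^s$.*
3. *Suppose that, with positive probability, $P(\cdot|X)$ is not uniform on its support. Then the lower bounds of Theorems 3.1 and 3.2 hold with $\nu=1/2$.*

For two labels in model (S), choosing the order after seeing the covariates therefore lowers the exponent from $3/4$ to $1/2$.

**Remark 3.4 (Origin of the exponents).** The following is only a heuristic. After a shift and a rescaling, a vector of log-probabilities has $d-1$ free coordinates. For $d\ge2$, these can be approximated by fractions with a common denominator of order $q$, at squared error $q^{-2d/(d-1)}$. With $w$ states, the running score can then be tracked over a range $w/q$. Confining it to that range costs about $q/w$ per sample, up to a logarithm. The two costs balance at $w^{-2d/(3d-1)}=w^{-1/(2\nu)}$. The converse shows that no other use of the states does better.

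**Using the bounds.** The converses require coverage only under $P$, so they apply to conformal predictors with any score and any calibration size. They also show that symmetric label noise is an unusually easy benchmark for representation cost when $M\ge3$.

## 4 Sorted Lattice Prediction

A *lattice model* is a conditional law $Q$ with a span $\delta(x)>0$ such that the finite values of $\tilde\ell(x,y)=-\log Q(y|x)$ lie in a coset $o(x)+\delta(x)\mathbb Z$. A subscript $t$ denotes evaluation at the $t$-th test point.

> **Algorithm 1.** *Input:* a lattice model, the covariates, a width $w$, floors $f_1,\dots,f_n$, and a threshold $\tau$.
>
> 1. Sort the batch so that $\delta_1\le\dots\le\delta_n$, keeping the arrival order among ties.
> 2. For a candidate $y_1^n$ of positive $Q$-probability, set $S_0=0$. Let $S_t$ be the least point of $o_1+\dots+o_t+\delta_t\mathbb Z$ that is at least $\max\{S_{t-1}+\tilde\ell(X_t,y_t),\,f_t\}$.
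> 3. Discard the candidate if $S_t\ge f_t+w\delta_t$ for some $t$.
> 4. Return the remaining candidates with $S_n\le\tau$, stored as a trellis whose states are the values of $S_t$.

A surviving $S_t$ takes at most $w$ values and determines the continuation set. The output thus has width at most $w$. Given the inputs and the sorted order, it is built in $O(nwM)$ arithmetic operations. Since $S_n\ge-\log Q(y_1^n|X_1^n)$, every accepted vector has $Q$-probability at least $e^{-\tau}$. Hence
$$|\Gamma|\le e^\tau. \tag{1}$$

Appendix B chooses the inputs from $P$, which is the idealized setting of the achievability theorem in [1]. They can instead be computed from a fitted model. Then $S_n$, set to $+\infty$ for excluded candidates, is a batch nonconformity score and can be calibrated as in [1]. If the calibrated threshold is infinite, return $\mathcal Y^n$. This gives distribution-free coverage at width at most $w$, although our size guarantees concern known $P$.

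## 5 Related Works

Transductive conformal prediction and its Bonferroni version are due to Vovk [2]. The bounds of [1] adapt the information-spectrum method [3] and the second-order analysis of Strassen [4]. Gazin, Heller, Roquain and Solari [5] construct non-product batch sets and ask how large ones can be summarized concisely. Gollapudi et al. [6] compress structured prediction sets into subgraphs.

A deterministic trellis is an ordered read-once branching program. The closest upper bound we know is due to Gopalan, Klivans and Meka [7]. They enclose any binary threshold set in a program of width $O(n/\varepsilon)$, enlarging it by a factor at most $(1+\varepsilon)^n$. This preserves the dispersion term at widths growing faster than $n^{3/2}$. Theorem 3.3 halves that exponent for prediction sets and shows that it cannot be lowered further in arrival order.

The ratio $|\Gamma|/M^n$ is the type II error of a test against uniform labels, so our problem is also one of testing with time-varying finite memory. That subject begins with Cover [8]; see the survey [9]. Braverman, Garg and Woodruff [10] prove that approximating the majority of fair coins needs polynomial width. We know of no earlier determination of the width needed for a second-order term.

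Several ingredients are borrowed. The floor in Algorithm 1 is Page's CUSUM reflection [11]. Trellises restricted to a band are used in signal shaping [12]. Simplifying a linear inequality by simultaneous Diophantine approximation goes back at least to Frank and Tardos [13]. Our converse uses the Ornstein coupling [14] and a counting argument inspired by excited random walks [15].

## 6 Conclusion

The optimal two-term efficiency can always be reached with a trellis of sublinear width. In the smooth and symmetric-noise models we found the exact width threshold and the order of the loss below it. We have not determined the constants in Theorem 3.2, and the arrival-order threshold is known only up to a factor $n^{o(1)}$. The converse does not cover nondeterministic trellises or reading orders that depend on earlier labels.

## A Proofs of the Converses in Section 3

We use two classical inequalities [16].

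- *Berry–Esseen.* Consider a sum of $u$ independent centered terms, each bounded by $B$ and of variance at least $1/B$. After standardization, its distribution function is within $C_B/\sqrt u$ of the normal one. In particular, the sum lies in any interval of length $s$ with probability at most $C_B(1+s)/\sqrt u$.
- *Esseen's concentration inequality.* A variable with characteristic function $\varphi$ lies in any interval of length $2\Delta$ with probability at most $C\Delta\int_0^{1/\Delta}|\varphi|$, where $C$ is absolute.

### A.1 Regular subsequences

Fix integers $d,a\ge1$ and write $\nu=\nu_d$. Define
$$r=a^d,\quad b=r^2,\quad \Delta=a^{-(d-1)/2},\qquad\text{so that}\qquad \Delta^2=a/r,\quad r/\Delta=b^\nu .$$
For independent labels $Y_i\sim p_i$, let $\xi_i=-\log p_i(Y_i)-H(p_i)$, where $H(p_i)$ is the entropy of $p_i$. Call the sequence *regular*, with constant $B\ge1$, if:

- **(R1)** $|\xi_i|\le B$ and $\operatorname{Var}\xi_i\ge1/B$ for all $i$;
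- **(R2)** a sum of $a$ consecutive $\xi_i$ lies in any given interval of length $2\Delta$ with probability at most $B\Delta/\sqrt a$.

**Lemma A.1.** *Consider any of the following cases:*

- *(a) the assumption of Theorem 3.3(3), $d=1$, and any ordering;*
- *(b) model (S), $d=M-1$, and any ordering;*
- *(c) model (S), any fixed $d$, the arrival order, and $a\ge n^{1/(4d)}$.*

*There is $B$, independent of $a$ and $n$, such that the ordered laws $P(\cdot|X_i)$ contain a regular subsequence of length at least $n/B$ with probability $1-o(1)$, uniformly in $a$.*

*Proof.* Choose a set $\mathcal K$ of laws with $\mathbb P(P(\cdot|X)\in\mathcal K)>0$, on which the nonzero probabilities and $\operatorname{Var}\xi$ are bounded below. Then (R1) holds on $\mathcal K$. In each case we select samples independently with probability bounded below, so the length claim follows from Chebyshev's inequality.

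In case (a), select the samples in $\mathcal K$. Here $\Delta=1$, and Berry–Esseen gives (R2).

In model (S), take $\mathcal K$ inside the open simplex. Put $g_y=\log(p(M)/p(y))$, and let $\|\cdot\|$ denote distance to $\mathbb Z$. The characteristic function of $\xi$ satisfies
$$|\varphi_p(u)|^2=1-\sum_{y,y'}p(y)p(y')\bigl(1-\cos u(g_y-g_{y'})\bigr)\le\exp\Bigl(-c\sum_{y<M}\|ug_y/2\pi\|^2\Bigr).$$
On $\mathcal K$ we have $c\le\max_y|g_y|\le C$, so $|\varphi_p(u)|\le e^{-cu^2}$ on some interval $[0,u_0]$ with $0<u_0\le1$. Conditionally on $\mathcal K$, the vector $(g_y)_{y<M}$ has bounded density and bounded support. Integrating each coordinate over its periods gives
$$\mathbb E_{\mathcal K}|\varphi_p(u)|^j\le Cj^{-(M-1)/2}\qquad(u\ge u_0,\ j\ge1). \tag{2}$$

In case (b), these bounds give $\mathbb E_{\mathcal K}\int_0^{1/\Delta}|\varphi_p|^a\le C/\sqrt a$. Select the samples in $\mathcal K$ whose integral is at most $2C/\sqrt a$. They carry at least half the mass of $\mathcal K$. For any $a$ of them, Hölder's inequality gives $\int_0^{1/\Delta}\prod_i|\varphi_{p_i}|\le2C/\sqrt a$. Esseen's inequality then gives (R2) in every ordering.

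In case (c), select all samples in $\mathcal K$. Given their positions, their laws are i.i.d. Jensen's inequality and (2), for one large $j$, give $\mathbb E_{\mathcal K}|\varphi_p(u)|\le\chi<1$ for $u\ge u_0$. By Markov's inequality and a union bound, all windows of $a$ consecutive selected samples satisfy $\int_{u_0}^{1/\Delta}\prod_i|\varphi_{p_i}|\le1/\sqrt a$, except with probability $n\sqrt a\,\chi^a/\Delta=o(1)$. Esseen's inequality again gives (R2). ∎

### A.2 The counting martingale

Condition on the covariates and the auxiliary data. This fixes $\Gamma$ and an ordering in which its width is at most $w$. Choose a regular subsequence $I$ of length $n'$, condition also on the labels outside $I$, and number $I$ as $1,\dots,n'$ in trellis order.

Let $\Gamma'$ consist of the positive-probability labelings of $I$ that complete the outside labels to an element of $\Gamma$. Its width is at most $w$, because each nonempty continuation set in $\Gamma'$ is determined by the corresponding one in $\Gamma$. If $\Gamma'$ is empty, then the true labels are almost surely not covered. In that case, use the set of all positive-probability labelings of $I$ in the next definition.

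Let $N_t$ be the number of continuations of $Y_1^t$ in $\Gamma'$, and put
$$R_t=\frac{N_t}{N_0\prod_{i\le t}p_i(Y_i)},\qquad W_t=\sum_{i\le t}\xi_i,\qquad \beta_t=\log R_t-W_t .$$
Summing over the next label shows that $R_t$ is a nonnegative martingale with $R_0=1$, for the filtration $\mathcal F_t$ of the labels. Since $\beta_t=\log(N_t/N_0)+\sum_{i\le t}H(p_i)$, there are nonrandom sets $\mathcal A_t$ with
$$\beta_t\in\mathcal A_t\cup\{-\infty\},\qquad|\mathcal A_t|\le w. \tag{3}$$

Let $\Sigma$ be the sum of $\ell(X_i,Y_i)$ over the whole batch. Averaging over the outside labels, the ratio $|\Gamma'|/P(Y_{I^c}|X_{I^c})$ has mean at most $|\Gamma|$. When the true labels are covered, $R_{n'}^{-1}=|\Gamma'|P(Y_I|X_I)$. By Markov's inequality, outside an event of probability $1/n$,
$$Y_1^n\in\Gamma\quad\Longrightarrow\quad\log|\Gamma|\ge\Sigma-\log R_{n'}-\log n. \tag{4}$$

It remains to show that (3) forces $R_t$ to become small. In Sections A.3 and A.4, constants depend only on $B$ and $d$ unless stated otherwise.

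### A.3 The loss in one block

**Lemma A.2.** *Let $\Xi$ be a sum of $u$ independent centered terms satisfying (R1). For every real $z$ and Borel set $\mathcal D$,*
$$\mathbb P(z+\Xi\in\mathcal D)\le\mathbb P(\Xi\in\mathcal D+[-2B,2B])+C(1+|z|)/\sqrt u .$$

*Proof.* By reflection assume $z>0$. Take independent copies $\xi_i'$ of the terms, and let $T$ be the first time that $V_j=\sum_{i\le j}(\xi'_i-\xi_i)$ reaches $[z,\infty)$. The sum that uses $\xi_i'$ up to time $T$ and $\xi_i$ afterwards has the law of $\Xi$. If $T\le u$, it is within $2B$ of $z+\Xi$.

Symmetry of the increments after $T$ gives $\mathbb P(T\le u)\ge2\mathbb P(V_u>z+2B)$. Thus $\mathbb P(T>u)\le\mathbb P(|V_u|\le z+2B)$, and Berry–Esseen applies. ∎

**Lemma A.3.** *Put $A=1+10B$ and $\mathcal A'_t=\mathcal A_t\cap[-Ar,Ar]$. There are $\epsilon,\eta\in(0,1)$ and $a_0$ such that, for $a\ge a_0$,*
$$\frac1b\sum_{t=1}^b|\mathcal A'_t|\le\eta b^\nu\quad\Longrightarrow\quad\mathbb E R_b^{1/r}\le1-\epsilon .$$

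*Proof.* The sequence $m_t=\mathbb ER_t^{1/r}$ is nonincreasing and starts at $1$. Assume the hypothesis and suppose that $m_b>1-\epsilon$. In this proof, constants do not depend on $\epsilon$ or $\eta$, and $\operatorname{avg}$ denotes the average over integers $t\in(b/2,b]$.

*Step 1: the martingale moves little.* For $z\in[-\infty,\infty)$ define
$$\psi(z)=e^z-1+r(1-e^{z/r}),\qquad\omega(z)=\min\{z^2,|z|,r\}.$$
For $r\ge2$, we have $\psi'(z)\ge z/2$ on $[0,\infty)$ and $-\psi'(z)\ge e^{-1}(1-e^{-|z|/2})$ on $[-r,0]$. Also $\psi(0)=0$, and $\psi$ decreases on the negative axis. Hence $\psi\ge c\,\omega$.

Let $G_s=\{\log R_j\ge-r\text{ for all }j\le s\}$, and on $G_s$ let $Z_{s,t}=\log(R_t/R_s)$. Let $T$ be the first time that $\log R_T<-r$, capped at $b$. Optional stopping gives $\mathbb E\psi(\log R_T)\le r(1-m_b)$, so
$$\mathbb P(G_b^c)\le C\epsilon. \tag{5}$$
The martingale property also gives $\mathbb E[R_s^{1/r}\psi(\log(R_t/R_s));R_s>0]=r(m_s-m_t)$. Since $R_s^{1/r}\ge1/e$ on $G_s$, telescoping yields, for $0\le u'<u\le b/2$,
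$$\operatorname{avg}\ \mathbb E\bigl[\omega(Z_{t-u,t-u'});G_{t-u}\bigr]\le Cr\,\frac{u\epsilon}{b}=\frac{C\epsilon u}{r}. \tag{6}$$

*Step 2: the process must visit places where the states are dense.* Let $u_j=2^ja$ for $1\le j\le J$, where $b/4<u_J\le b/2$. Define
$$\zeta_j=\beta_{t-u_j}-(W_{t-a}-W_{t-u_j}),\qquad\Xi_t=W_t-W_{t-a}.$$
On $G_{t-2a}$ we have $\beta_t=\zeta_1-\Xi_t+Z_{t-2a,t}$. By (6) and $\Delta^2=a/r$,
$$\operatorname{avg}\ \mathbb P(G_{t-2a},\,|Z_{t-2a,t}|>\Delta)\le C\epsilon .$$
Moreover, $\mathbb P(\log R_t>r)\le e^{-r}\le0.01$ and $\mathbb P(|W_t|>10Br)\le0.01$. Together with (3) and (5), these bounds give
$$\operatorname{avg}\ \mathbb P\bigl(G_{t-2a},\ \zeta_1-\Xi_t\in\mathcal A'_t+[-\Delta,\Delta]\bigr)\ge0.98-C\epsilon .$$
Let $\mathcal D_t$ be the set of $x$ with $\mathbb P(x-\Xi_t\in\mathcal A_t'+[-\Delta,\Delta])\ge1/2$. As $\Xi_t$ is independent of $\mathcal F_{t-a}$,
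$$\operatorname{avg}\ \mathbb P(G_{t-2a},\ \zeta_1\in\mathcal D_t)\ge0.48-C\epsilon. \tag{7}$$

*Step 3: there are few such places.* We have $\mathbb P(|\Xi_t|>2B\sqrt a)\le1/4$. By (R2), each $x\in\mathcal D_t$ therefore has at least $\sqrt a/(4B\Delta)$ points of $\mathcal A_t'$ within distance $3B\sqrt a$. A maximal subset of $\mathcal D_t$ with gaps exceeding $6B\sqrt a$ thus has at most $C\Delta|\mathcal A_t'|/\sqrt a$ elements. It follows that the $\sqrt a$-neighborhood of $\mathcal D_t$ is covered by at most $C\Delta|\mathcal A_t'|$ unit intervals.

*Step 4: the martingale cannot steer the walk into them.* Define
$$\pi_j=\operatorname{avg}\ \mathbb P\bigl(G_{t-u_j},\ \zeta_j\in\mathcal D_t+[-2B(j-1),2B(j-1)]\bigr).$$
Condition on $\mathcal F_{t-u_j}$, on the event $G_{t-u_j}$. Then $\zeta_j$ and $\zeta_{j+1}$ are constants minus the same sum of at least $u_j/2$ independent terms. They differ by the known amount $Z=Z_{t-u_{j+1},t-u_j}$.

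The error in Lemma A.2 may be capped at $1$. Since $\sqrt{u_j}\le r$, it is then at most $C(1+\omega(Z))/\sqrt{u_j}$. Using $G_{t-u_j}\subseteq G_{t-u_{j+1}}$ and (6), we obtain
$$\pi_j\le\pi_{j+1}+C/\sqrt{u_j}+C\epsilon\sqrt{u_j}/r .$$
Summing the two geometric series gives $\pi_1\le\pi_J+C/\sqrt a+C\epsilon$.

Finally, $J\le2d\log_2a$, so $2BJ\le\sqrt a$ for large $a$. The variable $\zeta_J$ contains at least $b/8$ terms independent of $\mathcal F_{t-u_J}$. By Step 3 and Berry–Esseen,
$$\pi_J\le C\,\frac{\Delta}{r}\operatorname{avg}|\mathcal A'_t|\le C\eta .$$
With (7), this gives $0.48\le C(\epsilon+\eta+a^{-1/2})$. That is false when $\epsilon$ and $\eta$ are small and $a$ is large. ∎

### A.4 The loss in several blocks

Put $k=w/b^\nu$. Call a real number $x$ *crowded for block $i$* if
$$\frac1b\sum_{ib<t\le(i+1)b}\bigl|\mathcal A_t\cap[(x-A)r,(x+A)r]\bigr|>\eta b^\nu .$$
Let $\mathcal C_i$ be the set of such $x$. By (3), at most $k/\eta$ crowded points can have mutual distances exceeding $2A$. Hence $\mathcal C_i$ is covered by at most $Ck$ unit intervals.

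If $R_{ib}>0$ and $\beta_{ib}/r\notin\mathcal C_i$, apply Lemma A.3 conditionally to $R_{ib+t}/R_{ib}$ and the sets $\mathcal A_{ib+t}-\beta_{ib}$. This gives
$$\mathbb E\bigl[(R_{(i+1)b}/R_{ib})^{1/r}\mid\mathcal F_{ib}\bigr]\le1-\epsilon. \tag{8}$$

**Lemma A.4.** *For every $K$ there is $c_K>0$ such that, for $k\le K$ and all sufficiently large $a$,*
$$\mathbb P(\log R_{2b}\le-\epsilon r/4)\ge c_K.$$

*Proof.* Some interval $[j,j+1]$ with $0\le j\le C(K+1)$ misses $\mathcal C_1$. By Berry–Esseen and Markov's inequality, the event
$$\{-W_b/r\in[j+\tfrac13,j+\tfrac23],\ \log R_b\le\epsilon r/4\}$$
has probability bounded below in terms of $K$. Condition on $\mathcal F_b$ on this event.

If $\log R_b<-r/3$, Markov's inequality gives $\log R_{2b}\le-r/4$ with probability at least $1/2$. Otherwise $\beta_b/r\in[j,j+1]$. Then (8) and Markov's inequality give $\log(R_{2b}/R_b)\le-\epsilon r/2$ with probability at least $\epsilon/2$. ∎

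**Lemma A.5.** *There are $c_0,c,C>0$ such that, for all sufficiently large $a$ and all $L$ with $k\le c_0\log L$,*
$$\mathbb P(\log R_{Lb}>-cLr)\le C/L .$$

*Proof.* We may assume that $L$ is large. Put $U_i=\beta_{ib}/r+i\epsilon/2$, with $-\infty$ absorbing, and let $\kappa=\epsilon/(2B^2)$. We show that $U$ is unlikely to reach $\epsilon L/4$.

*One step.* Condition on $\mathcal F_{ib}$ with $U_i$ finite. Cauchy–Schwarz, Jensen's inequality and Hoeffding's lemma give
$$\mathbb Ee^{\kappa(U_{i+1}-U_i)}\le\Bigl(\mathbb E(R_{(i+1)b}/R_{ib})^{1/r}\Bigr)^{\kappa}e^{\kappa^2B^2+\kappa\epsilon/2}.$$
This is always at most $2$. By (8), it is at most $1$ if $\beta_{ib}/r\notin\mathcal C_i$.

Also, $\mathbb P(U_{i+1}\le U_i-1)\ge c$. Indeed, $W$ increases by at least $3r$ with probability bounded below, while $\log R$ increases by more than $r$ with probability at most $e^{-r}$.

*One level.* For a level $y$, define
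$$\Omega_i(y)=\sup_{x\in\mathcal C_i}e^{-\kappa|y-x-i\epsilon/2|},\qquad\Omega(y)=\sum_{i<L}\Omega_i(y),\qquad g(u)=(1-e^{\kappa(u-y)})_+ ,$$
where an empty supremum is zero. The covering of $\mathcal C_i$ gives $\int\Omega(y)\,dy\le CkL$.

Suppose $U_i<y$, and write $v=e^{\kappa(U_i-y)}$. At an uncrowded position, $\mathbb E[g(U_{i+1})|\mathcal F_{ib}]\ge1-v=g(U_i)$. At a crowded position, $v\le\Omega_i(y)$, and the same expectation is at least $\max\{1-2v,c\}\ge e^{-Cv}$. In both cases it is at least $e^{-C\Omega_i(y)}g(U_i)$. Since $g$ vanishes on $[y,\infty)$, backward induction gives
$$\mathbb P(U_j<y\text{ for all }i\le j\le L\mid\mathcal F_{ib})\ge e^{-C\Omega(y)}g(U_i). \tag{9}$$

*Many levels.* Let $s=\lfloor\sqrt L\rfloor$, and split $[0,\epsilon L/4]$ into $2s$ intervals of length $h=\epsilon L/(8s)$. By the integral bound, at least half of the even-numbered intervals contain a point with $\Omega\le Ck$. We obtain at least $s/2$ such levels $0<y_1<y_2<\cdots$, with gaps at least $h$.

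Except with probability $2Le^{-\kappa(h-1)}$, no increment of $U$ exceeds $h-1$. In that case, the first passage over $y_j$ lands at or below $y_{j+1}-1$. From any such landing, (9) gives conditional probability at least $ce^{-Ck}$ of never reaching $y_{j+1}$. Conditioning successively at these passage times,
$$\mathbb P(U_L\ge\epsilon L/4)\le(1-ce^{-Ck})^{s/2-1}+2Le^{-\kappa(h-1)} .$$
For small $c_0$ we have $e^{-Ck}\ge L^{-1/4}$, so the right side is at most $C/L$.

If $U_L<\epsilon L/4$, then $\beta_{Lb}<-\epsilon Lr/4$. Chebyshev's inequality gives $\mathbb P(W_{Lb}>\epsilon Lr/8)\le C/L$. The lemma follows from $\log R=\beta+W$. ∎

### A.5 Proof of the lower bound in Theorem 3.2

We work in case (a) or (b) of Lemma A.1. Case (a) includes model (N) and gives the corresponding claim of Theorem 3.3(3). Write
$$\Lambda=\log(n^\nu/w),\qquad\rho=(\Lambda/w)^{1/(2\nu)},\qquad\text{so that}\qquad n\rho^2=(\Lambda e^\Lambda)^{1/\nu}. \tag{10}$$
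In the stated range, $\Lambda\le w$. We can make $\Lambda$ exceed any constant by decreasing the constant $c$ in the theorem.

For a large constant $C_1$, take $a=\lceil(C_1w/\Lambda)^{2/(3d-1)}\rceil$ and $L=\lfloor n/(Bb)\rfloor$. Then $a$ is large, $k\le\Lambda/C_1$, and $r\le C/\rho$. By (10) and $\nu<1$, we have $L\ge e^\Lambda$ once $\Lambda$ is large. Thus Lemma A.5 applies with $n'=Lb$, and $Lr\ge cn\rho$.

Combine coverage, Lemmas A.1 and A.5, inequality (4), and Chebyshev's inequality for $\Sigma$. With probability at least $(1-\alpha)/2$,
$$\log|\Gamma|\ge nH+cn\rho-C\sqrt n-\log n .$$
By (10), the term $cn\rho$ dominates the last two when $\Lambda$ is large. Hence $\log\mathbb E|\Gamma|\ge nH+cn\rho$. ∎

### A.6 Proof of necessity in Theorems 3.1 and 3.3

Work in any case of Lemma A.1, with $w\le Kn^\nu$. For Theorem 3.3(2), use case (c) with $d$ so large that $\nu_d\ge s$. Constants may now depend on $K$.

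Take $a=\lfloor(n/(3B))^{1/(2d)}\rfloor$ and $n'=3b$. Then $r$ is of order $\sqrt n$ and $k$ is bounded. Let $F$ be the event that the regular subsequence exists and
$$\log R_{2b}\le-\epsilon r/4,\qquad\tau_n-\epsilon r/8\le\Sigma\le\tau_n .$$

We first bound $\mathbb P(F)$ below. Put $\Xi=W_{3b}-W_{2b}$. Neither $R_{2b}$ nor $\Sigma-\Xi$ depends on the labels in the third block. By Lemma A.4 and Chebyshev's inequality, the first condition holds together with $|\Sigma-\Xi-\tau_n|\le C\sqrt n$ with probability bounded below. Berry–Esseen for $\Xi$ then gives $\mathbb P(F)\ge c_1>0$ for large $n$.

Suppose that $\log\mathbb E|\Gamma|\le\tau_n+\zeta\sqrt n$. We have $R_{3b}\le nR_{2b}$ except with probability $1/n$. By (4), outside an event of probability $2/n$, the event $F\cap\{Y_1^n\in\Gamma\}$ implies
$$\log|\Gamma|\ge\tau_n+\epsilon r/8-2\log n .$$
For small $\zeta$, Markov's inequality therefore gives $\mathbb P(F,\,Y_1^n\in\Gamma)=o(1)$.

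Summing the probabilities of the elements of $\Gamma$, as in the basic inequality of [1], also gives
$$\mathbb P(Y_1^n\in\Gamma,\ \Sigma>\tau_n+\zeta\sqrt n+\log n)\le1/n .$$
Since $F\subseteq\{\Sigma\le\tau_n\}$, the central limit theorem yields
$$\mathbb P(Y_1^n\in\Gamma)\le\mathbb P(\Sigma\le\tau_n+\zeta\sqrt n+\log n)-c_1+o(1)\le1-\alpha+\zeta/\sigma-c_1+o(1).$$
For small $\zeta$ and large $n$, this contradicts coverage. ∎

## B Proofs of Achievability

### B.1 Constructing the lattice model

For a vector, $\|\cdot\|$ denotes the largest distance of a coordinate to $\mathbb Z$. Dirichlet's theorem states that for $\vartheta\in\mathbb R^j$ and real $T\ge1$, some integer $1\le q\le T$ has $\|q\vartheta\|\le T^{-1/j}$. We need a mean-square version.

**Lemma B.1.** *For $j\ge1$ and $T\ge1$ there is a measurable $q:[0,1]^j\to\mathbb N$ with*
$$\int q^2\,d\vartheta\le C_jT^2,\qquad\int\bigl(\|q\vartheta\|/q\bigr)^2d\vartheta\le C_jT^{-2-2/j}.$$

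*Proof.* Let $s(\vartheta)$ be the least $s\in\{1,2,4,\dots\}$ for which some $q\le sT$ satisfies $\|q\vartheta\|/q\le sT^{-1-1/j}$. Let $q(\vartheta)$ be the least such $q$.

If $s(\vartheta)>s$, then the denominator given by Dirichlet's theorem at height $sT$ must satisfy $q<Ts^{-1-1/j}$. For each $q$, the set $\{\|q\vartheta\|\le(sT)^{-1/j}\}$ has measure at most $2^j/(sT)$. Hence $\{s(\vartheta)>s\}$ has measure at most $2^js^{-2-1/j}$. Thus $\int s(\vartheta)^2d\vartheta\le C_j$, which proves both bounds. ∎

**Lemma B.2.** *Take $\nu=\nu_d$ in model (S) or (N), or take $\nu=3/4$ for arbitrary $P$. For $n^{-2/3}\le\rho\le1$ there is a lattice model with the same supports as $P$, and a function $V(x)\ge\operatorname{Var}(\tilde\ell\,|X=x)$, such that*
$$\mathbb E\,\mathrm{KL}\bigl(P(\cdot|X)\,\Vert\,Q(\cdot|X)\bigr)\le C\rho,\qquad\mathbb EV\le C,\qquad\mathbb E[V/\delta^2]\le C\rho^{2-4\nu}.$$
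*Uniformly in $\rho$, we have $\max_{i\le n}\delta(X_i)=O_P(\log n)$. The span is an integer power of $1+n^{-1/3}$ in case (S) and is constant in the other two cases. In cases (S) and (N), the values of $\tilde\ell(x,\cdot)$ lie in an interval of length $\sqrt{V(x)}$.*

*Proof.* If $Q\propto Pe^{-e}$ with $|e|\le e_0$, Hoeffding's lemma gives
$$\mathrm{KL}(P\Vert Q)=\mathbb E_Pe+\log\mathbb E_Pe^{-e}\le e_0^2/2. \tag{11}$$

For arbitrary $P$, round the finite values of $\ell$ to multiples of $\delta=\sqrt\rho$, renormalize, and take $V=2\operatorname{Var}(\ell|X)+2$.

For the two models, let $G(x)=\max_y\ell-\min_y\ell$ and $V=G^2$. In model (N), take $Q=P$ and $\delta=G$.

In model (S), write $\ell(x,y)=\min_{y'}\ell(x,y')+G\vartheta_y$. The most and least likely labels have $\vartheta_y=0$ and $\vartheta_y=1$. The other coordinates form a vector $\vartheta\in[0,1]^{d-1}$. The map from log-ratios to probabilities has Jacobian $\prod_yP(y|x)\le e^{-G}$. For each choice of the two extreme labels, $(G,\vartheta)$ therefore has density at most
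$$CG^{d-1}e^{-G}. \tag{12}$$

If $d=1$, take $q=1$ and read $\|q\vartheta\|$ as zero. Otherwise take $q$ from Lemma B.1 with $j=d-1$ and $T=\rho^{-(d-1)/(2d)}$. Then $T^{-2-2/j}=\rho$ and $T^2=\rho^{2-4\nu}$.

Let $\delta$ be the largest integer power of $1+n^{-1/3}$ not exceeding $G/q$. Let $j_y$ be an integer nearest to $q\vartheta_y$, and put $Q(y|x)\propto e^{-\delta j_y}$. We have
$$0\le\delta j_y\le G,\qquad|\delta j_y-G\vartheta_y|\le G\bigl(\|q\vartheta\|/q+n^{-1/3}\bigr),\qquad V/\delta^2\le4q^2 .$$
The three expectations are now bounded by (11), (12) and Lemma B.1. The bound on the maximum follows from $\delta\le G$ and (12). ∎

Run Algorithm 1 on the true labels, continuing the recursion even after a discard. Write $\mu_t=\mathbb E[\tilde\ell_t|X_t]$ and $\tilde\xi_t=\tilde\ell_t-\mu_t$. Given the covariates, the $\tilde\xi_t$ are independent and centered.

Put $e_t=\delta_t$ if $t\ge2$ and $\delta_t\ne\delta_{t-1}$, and $e_t=0$ otherwise. The value $S_{t-1}+\tilde\ell_t$ needs rounding only when the span changes, and the distinct spans belong to a geometric progression. Hence
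$$S_t\le\max\{S_{t-1}+\tilde\ell_t+e_t,\ f_t+\delta_t\},\qquad\sum_{i\le t}e_i\le2n^{1/3}\delta_t. \tag{13}$$

### B.2 Proof of sufficiency in Theorems 3.1 and 3.3(1)

Write $w=K_nn^\nu$ with $K_n\to\infty$. Decreasing $w$ if necessary, assume $K_n\le n^{1/6}$. Apply Lemma B.2 with $\rho=n^{-1/2}/K_n$, and take
$$f_t=\sum_{i\le t}\mu_i-w\delta_t/2 .$$

The Hájek–Rényi inequality [16] concerns independent centered terms with variances $v_t$ and nondecreasing positive numbers $h_t$. It bounds by $\sum_tv_t/h_t^2$ the probability that, for some $t$, the $t$-th partial sum reaches $h_t$ in absolute value. Since the spans are sorted, it gives
$$\mathbb P\Bigl(\exists t:\ \Bigl|\sum_{i\le t}\tilde\xi_i\Bigr|\ge w\delta_t/4\Bigr)\le\frac{16n\,\mathbb E[V/\delta^2]}{w^2}\le CK_n^{4\nu-4}\to0 .$$

Outside this event the floor is never active. Therefore $S_t\le\sum_{i\le t}\tilde\ell_i+2n^{1/3}\delta_t<f_t+w\delta_t$, because $w\ge8n^{1/3}$ for large $n$. So the true labels are not discarded.

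The difference $\sum_i\tilde\ell_i-\Sigma$ is the log-likelihood ratio of $P$ to $Q$ on the batch. Its mean is at most $Cn\rho=o(\sqrt n)$, and its negative part has mean at most $1$. Hence $S_n\le\Sigma+o_P(\sqrt n)$.

For any fixed $\zeta>0$, the central limit theorem now shows that $\tau=\tau_n+\zeta\sqrt n$ gives coverage at least $1-\alpha$ for large $n$. Apply (1), and use [1] for the matching lower bound. For arbitrary $P$ the span is constant, so the arrival order is preserved. ∎

### B.3 Proof of the upper bound in Theorem 3.2

Take $\Lambda$ and $\rho$ from (10), so that $n^{-1/2}\le\rho\le1$. Apply Lemma B.2 and set
$$\theta_t=\frac{4\Lambda}{(w-1)\delta_t},\qquad f_t=\sum_{i\le t}(\mu_i+\theta_iV_i+e_i).$$
The $\theta_t$ are nonincreasing. Lemma B.2 and Cauchy–Schwarz give
$$\mathbb E\sum_t\theta_t^2V_t\le Cn\rho^2,\qquad\mathbb E\sum_t\theta_tV_t\le Cn\rho. \tag{14}$$
Let $D_0=0$ and $D_t=(S_t-f_t-\delta_t)_+$. By (13),
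$$D_t\le(D_{t-1}+\tilde\xi_t-\theta_tV_t)_+ . \tag{15}$$
A discard at time $t$ implies $\theta_tD_t\ge4\Lambda$.

Condition on the covariates, and put $\Psi(x)=e^x-1-x$. This function is nonnegative, increases on $[0,\infty)$, and satisfies $\Psi(x_+)\le\Psi(x)$. Hoeffding's lemma gives $\mathbb Ee^{\theta_t\tilde\xi_t}\le e^{\theta_t^2V_t}$. With $\theta_0=\theta_1$, inequality (15) therefore yields
$$\mathbb E[\Psi(\theta_tD_t)\mid Y_1^{t-1}]\le\Psi(\theta_{t-1}D_{t-1})+\theta_t^2V_t .$$
Thus $\Psi(\theta_tD_t)+\sum_{i>t}\theta_i^2V_i$ is a nonnegative supermartingale. Its maximal inequality, together with (14), (10) and $\nu\ge1/2$, gives
$$\mathbb P(\text{discard})\le\frac{Cn\rho^2}{\Psi(4\Lambda)}\le C\Lambda^2e^{-2\Lambda}\le\frac\alpha2$$
once $\Lambda$ is large.

Iterating (15) gives $D_n\le\max_{0\le s\le n}\sum_{s<i\le n}\tilde\xi_i$, which is $O_P(\sqrt n)$ by Kolmogorov's inequality. Each $\mu_i$ is the entropy of $P(\cdot|X_i)$ plus its divergence from $Q(\cdot|X_i)$. Lemma B.2, (13) and (14) now give, uniformly in $w$,
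$$S_n\le f_n+\delta_n+D_n\le nH+O_P\bigl(\sqrt n+n\rho+n^{1/3}\log n\bigr).$$

Since $n\rho\ge\sqrt n$, the threshold $\tau=nH+Cn\rho$ is exceeded with probability at most $\alpha/2$ when $C$ is large. The predictor then has coverage at least $1-\alpha$, and (1) gives $\gamma_n(w)\le H+C\rho$. ∎
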